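# Learning Halfspaces of Stumps Needs Interactions of Linear Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The composition theorem of Bshouty and Mazzawi learns a halfspace of $k$ simple concepts at a cost polynomial in its weights. We ask what it takes to make the cost polynomial in $k$, when the concepts are decision stumps over $[N]^n$. Allow as a hypothesis any threshold of functions of $r$ coordinates each. For fixed $n$, the class is learnable in polynomial time if $r\ge n/2$. If $r<n/3$, exact learning takes $\Omega(N)$ equivalence queries already for $k=O(\log N)$. Under the randomized Exponential Time Hypothesis, PAC learning is then hard too, even with $\mathrm{poly}(N)$ time and $\mathrm{poly}(k,1/\epsilon)N^{1-\gamma}$ examples.

It follows that halfspaces cannot be learned attribute efficiently by polynomial thresholds of any constant degree.

## 1 Introduction

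A composition theorem builds a learner for a two-layer class from learners for its layers. The theorem of Bshouty and Mazzawi [13] allows exponentially many hidden functions. It needs an attribute efficient learner on top and a learner whose hypotheses have polynomial shatter coefficient below. A central application is $\mathrm{HS}(C)$, the halfspaces of concepts from $C$. Here the top learner is Winnow, so the bounds proved in [13], like those of Auer et al. [6] for depth two networks, are polynomial in the size of the weights. A halfspace of $k$ concepts may need weights exponential in $k$. This leaves open whether $\mathrm{HS}(C)$ can be learned at a cost polynomial in $k$.

The question already arises for the stumps $[x_i>a]$, which serve in [13] as the basic example of a small shatter coefficient. Halfspaces of stumps are the additive classifiers $[g_1(x_1)+\cdots+g_n(x_n)\ge0]$. One may hope to avoid large weights by giving the hypothesis stronger hidden units, such as trees of depth $r$, gates of fan-in $r$, or monomials of degree $r$. We determine how large $r$ must be, up to a factor of $3/2$.

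The next two subsections state the results and relate them to earlier work.

### 1.1 Halfspaces of Stumps

Fix the dimension $n$. Let $H_r$ consist of the functions $[P\ge0]$ on $[N]^n$, where $P$ is any sum of real functions of $r$ coordinates each. There is no bound on the number of terms or on their values. For halfspaces of $k$ stumps we prove the following.

- If $r\ge n/2$, they are learnable from $H_r$ in time $(k\log N)^{O(n)}$ (Theorem 1).
- If $r<n/3$, exact learning from $H_r$ takes $\Omega(N)$ equivalence queries for some $k=O(\log N)$. This bound is unconditional (Theorem 3).
- If $r<n/3$ and $\gamma>0$, then under the randomized Exponential Time Hypothesis no algorithm PAC learns them from $H_r$ in time $\mathrm{poly}(N,k,1/\epsilon)$ with
$$\mathrm{poly}(k,1/\epsilon)\cdot N^{1-\gamma}$$
examples (Theorem 4).

The lower bounds are the main results. They do not come from a lack of expressive power, since the target lies in $H_1$. With unlimited time, $\tilde O(k\log N/\epsilon)$ examples suffice to learn from $H_1$. With $\tilde O(N/\epsilon)$ examples, linear programming does so in time $\mathrm{poly}(N,1/\epsilon)$. Thus the exponent of $N$ in Theorem 4 is optimal.

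In particular, no polynomial time algorithm that outputs an ensemble of trees of depth less than $n/3$ learns weighted votes of stumps. Depth two networks of hidden fan-in one, with unrestricted weights, are not learnable by depth two networks of any constant hidden fan-in. So for the hypotheses used in [6, 13], the dependence on the weights cannot be removed.

### 1.2 Sparse Halfspaces and Polynomial Thresholds

The standard approach to attribute efficient learning with large weights runs Winnow on low degree monomials, as Klivans and Servedio do for decision lists [17]. Weight lower bounds such as Beigel's [7] limit that algorithm. They do not limit other algorithms with the same hypotheses. Corollary 1 does: for every constant degree, an efficient learner of sparse halfspaces over $\{0,1\}^d$ needs $d^{1-o(1)}$ examples. The hard examples have a constant number of ones, so the result also applies to Blum's infinite attribute model [12].

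We also get hardness of agnostic learning within a factor $d^{1-\gamma}$, against every constant degree. The classical hardness results for minimizing the errors or the support of a halfspace give factors $2^{\log^{1-\gamma}d}$ and concern degree one [5, 2]. Bhattacharyya, Ghoshal and Saket [9] treat every constant degree and even exclude weak learning. Their instances have constant noise, so they give no bound for noiseless learning. Daniely [14] obtains the factor $2^{\log^{1-\gamma}d}$ for arbitrary hypotheses from an average case assumption. Blanc et al. [11] derive tradeoffs between time and sample size from worst case assumptions, for specially built classes, and ask for such results for natural classes.

Our lower bounds restrict the hypothesis. For fixed $n$ this is unavoidable, by Theorem 1 or by the composition theorem of [8]. The PAC bounds use an accuracy $\epsilon$ that is inverse polynomial in $k$.

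## 2 Preliminaries

Let $[N]=\{1,\ldots,N\}$. For a statement $E$, let $[E]$ be 1 if $E$ holds and 0 otherwise. Logarithms are to base 2. The dimension $n\ge2$ is fixed, and hidden constant factors may depend on it.

Let $C$ be the class of *stumps* $[x_i>a]$ over $[N]^n$, and let
$$\mathrm{HS}_k(C)=\{[a_0+a_1f_1+\cdots+a_kf_k\ge0]\ :\ f_i\in C,\ a_i\in\mathbb R\}.$$

A function $P:Y^m\to\mathbb R$ has *order at most $r$* if it is a sum of functions that each depend on at most $r$ coordinates. For $r\ge1$, the class $H_r$ consists of all $[P\ge0]$ with $P:[N]^n\to\mathbb R$ of order at most $r$.

Fix a *blank* symbol in $Y$. For $U\subseteq[m]$, let $z_U$ be $z$ with the coordinates outside $U$ made blank. Define
$$P_U(z)=\sum_{V\subseteq U}(-1)^{|U\setminus V|}P(z_V).$$
Then $P_U$ depends only on the coordinates in $U$, and $P=\sum_UP_U$.

**Fact 1.** *$P$ has order at most $r$ if and only if $P_U=0$ for all $|U|>r$. Hence pointwise limits preserve order at most $r$, and a bounded function of order at most $r$ is a sum of bounded functions of $r$ coordinates.*

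**Proof.** A function that ignores some coordinate of $U$ contributes zero to $P_U$. The rest follows from the formula for $P_U$. ■

The *count vector* of a point records how often each nonblank symbol occurs in it. We identify multisets of symbols with count vectors. The next fact is the symmetrization of Minsky and Papert [19].

**Fact 2.** *If $P$ has order at most $r$, its average over all permutations of the coordinates is a polynomial of degree at most $r$ in the count vector. Conversely, every such polynomial has order at most $r$.*

**Proof.** $P$ is a linear combination of products $\prod_{i\in U}[z_i=y_i]$ with $|U|\le r$ and all $y_i$ nonblank. The average of such a product is proportional to a product of falling factorials of the counts, of total degree $|U|$. For the converse, each count has order one. ■

### 2.1 The Learning Models

In *exact learning from $H$* [3], the learner proposes hypotheses from $H$. Each such *equivalence query* is answered by "YES" or by a point where the hypothesis and the target differ. The learner must output a member of $H$ equivalent to the target.

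In *PAC learning from $H$*, the learner is given $N,k,\epsilon$ and independent examples from an unknown distribution, labeled by the target. With probability at least $2/3$ it must output a circuit that computes a member of $H$ and has error at most $\epsilon$. An efficient exact learner gives an efficient PAC learner with the same hypotheses [3].

We use the *randomized Exponential Time Hypothesis* (rETH) in the following standard form, which rests on the sparsification lemma [15]: no bounded error randomized algorithm decides 3SAT with $m$ clauses in time $2^{o(m)}$.

## 3 Order $n/2$ Is Enough

The upper bound is a short observation. A comparison between two quantities can always be written with small weights.

**Theorem 1.** *If $r\ge n/2$ and $k,N\ge2$, then $\mathrm{HS}_k(C)$ is exactly learnable from $H_r$ with $(k\log N)^{O(n)}$ time and equivalence queries.*

**Proof.** We may take $r=\lceil n/2\rceil$. Split $x$ into parts $x',x''$ of at most $r$ coordinates each. The target is $[A(x')\ge B(x'')]$, where each of $A$ and $B$ is constant on the boxes of a partition into at most $(k+1)^r$ boxes. Replace every value of $A$ and $B$ by its rank among all their values. The target is unchanged. It is now given by the sign of the odd integer $2A-2B+1$, and $A,B\le2(k+1)^r$.

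Let $l=\lceil\log N\rceil+1$. Take as features the constant 1 and the indicators of all products of dyadic intervals in $x'$ or in $x''$. A point has at most $2l^r+1$ nonzero features. A box is a disjoint union of at most $(2l)^r$ such products. So $2A-2B+1$ is a linear function of the features whose weight vector has norm $(k\log N)^{O(n)}$.

The Perceptron algorithm [20] therefore makes $(k\log N)^{O(n)}$ mistakes. It stores only the features it has seen, and its hypotheses lie in $H_r$. ■

## 4 The Construction

From now on $n>3r$. In this section we turn a system of linear equations into labeled examples that no member of $H_r$ can fit.

The idea is as follows. The symbols of $[N]$ are the variables of the system, and a solution $w$ defines the target $[\sum_iw(x_i)\ge0]$. An example lists the variables of a few equations, which contribute zero, together with a few *signals* of known value, which decide the label. The signals lie on a ladder of rapidly increasing levels. We show that a consistent function of low order must grow exponentially along the ladder. So on sums of equations it is tiny compared with its maximum. If the equations span the signals, multilinearity makes it tiny on all examples, which is impossible. We arrange the equations in a tree, so that they still span the signals after a small fraction of the branches is lost to errors of the hypothesis.

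Subsection 4.1 proves the growth step, Subsection 4.2 defines the examples, and Subsection 4.3 proves the main theorem. Forcing growth one level at a time goes back to weight lower bounds such as [7]. Composing an instance with itself along a tree is used in [1].

### 4.1 Bounded Functions of Low Order

Write $\sigma(z)=z_1+\cdots+z_m$, and let $e_i$ be the $i$th unit vector.

**Lemma 1.** *Let $m\ge2d+1$. If $P:\mathbb Z^m\to\mathbb R$ is bounded, has order at most $d$, and satisfies $\sigma(z)P(z)\ge0$ for all $z$, then $P=0$.*

**Proof.** Write $P=\sum_{|U|\le d}P_U$ with bounded terms. For each $V\subseteq[m]$ of size $d+1$, consider the lattice of integer vectors $y$ supported on $V$ with $\sigma(y)=0$. Let $y_V$ be uniform on its points in $[-L,L]^m$, independently for different $V$. As $L\to\infty$, translation by a fixed vector of this lattice changes the distribution of $y_V$ by $o(1)$ in total variation.

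Fix an integer $c\ne0$. We claim that
$$\mathbf E\,|P(z+y_V)|=o(1)\quad\text{uniformly over all } z \text{ with }\sigma(z)=c.\tag{1}$$
Pick $i\in V$ and put $z'=z-2ce_i$. We always have $cP(z+y_V)\ge0\ge cP(z'+y_V)$, so
$$\mathbf E\,|P(z+y_V)|\le|\mathbf EP(z+y_V)-\mathbf EP(z'+y_V)|.$$
For each $U$ pick $i'\in V\setminus U$. Then $P_U(z'+y_V)=P_U(z+y_V-2c(e_i-e_{i'}))$. This is a translation of $y_V$ by a fixed lattice vector. So each $P_U$ contributes $o(1)$ to the right side, which proves (1).

Since $m\ge2d+1$, every $U$ is disjoint from some $V$. Letting $J$ range over all collections of the sets $V$, we therefore get
$$\sum_J(-1)^{|J|}P\Big(z+\sum_{V\in J}y_V\Big)=0.$$
Let $\sigma(z)\neq0$. For nonempty $J$, condition on all but one of its vectors and apply (1). The expectation of that term tends to zero. Hence the remaining term $P(z)$ is zero.

Finally, let $\sigma(z)=0$. We have $\sum_{J\subseteq[d+1]}(-1)^{|J|}P(z+\sum_{i\in J}e_i)=0$, and all terms with $J\neq\emptyset$ vanish. So $P(z)=0$ again. ■

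We need a finite version that tolerates small violations.

**Lemma 2.** *There is an integer $\rho\ge1$, depending only on $n$, with the following property. Let $2d+1\le m\le n$ and $\xi\ge0$. If $P:\{-\rho,\ldots,\rho\}^m\to\mathbb R$ has order at most $d$ and $\operatorname{sign}(\sigma(z))P(z)\ge-\xi$ whenever $\sigma(z)\neq0$, then*
$$|P(0)|\le\tfrac12\max|P|+\rho\xi.$$

**Proof.** Otherwise some pair $(d,m)$ has counterexamples $(P_\rho,\xi_\rho)$ for infinitely many $\rho$. Scale them so that $\max|P_\rho|=1$. Then $|P_\rho(0)|>1/2$ and $\xi_\rho<1/\rho$. A subsequence converges pointwise on $\mathbb Z^m$. By Fact 1 the limit satisfies the assumptions of Lemma 1. It is nonzero at the origin, a contradiction. ■

### 4.2 Trees of Equations

A *gadget* is a system of equations over the reals, each saying that a sum of one, two or three variables is zero. One variable is the *input*, and $b$ others are *outputs*. The gadget has *size* $s$ if it has at most $s$ variables and at most $s$ equations. We call it

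- *$a$-sparse* if some solution has input 1 and at most $a$ nonzero outputs;
- *$K$-dense* if every solution with nonzero input has at least $K$ nonzero outputs.

Here $a\ge1$ and $1\le K\le b$.

The *tree of height $h$* has $h$ layers of copies of the gadget. The first layer is a single copy, whose input we call $v$. Each output in a layer other than the last is the input of its own copy in the next layer. The $b^h$ outputs of the last layer are the *leaves*.

Let $\Theta=n\rho+1$. The *ladder of length $T$* has variables $\langle\lambda,t\rangle$ for integers $0<|\lambda|\le\Theta$ and $0\le t\le T$. Its equations are
$$\begin{aligned}
\langle\lambda,t\rangle+\langle-\lambda,t\rangle&=0&&(1\le\lambda\le\Theta),\\
\langle\lambda,t\rangle+\langle1,t\rangle+\langle-\lambda-1,t\rangle&=0&&(1\le\lambda<\Theta),\\
\langle\Theta,t\rangle+\langle-1,t+1\rangle&=0&&(t<T),\\
\langle-1,T\rangle+v&=0.
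\end{aligned}$$
They say exactly that $\langle\lambda,t\rangle=\lambda\Theta^{t-T}v$. A variable $\langle\lambda,t\rangle$ with $|\lambda|\le\rho$ is a *signal* of *level* $t$ and *value* $\lambda\Theta^t$. The value of a multiset of signals is the sum of their values.

Identify the variables of the tree and the ladder, and one blank, with distinct symbols of $[N]$. A *block* is the multiset of variables on the left side of an equation. For a leaf $\ell$, let $\mathcal B(\ell)$ consist of the blocks of the ladder, the blocks of the $h$ copies above $\ell$, and the block $\{\ell\}$. The last one stands for the extra equation $\ell=0$. For a set $S$ of leaves, let $\mathcal B(S)=\bigcup_{\ell\in S}\mathcal B(\ell)$.

An *$S$-example* is a labeled point of $[N]^n$ obtained as follows. Its count vector is
$$\beta_1+\cdots+\beta_j+x,$$
where $0\le j\le r$, the blocks $\beta_i\in\mathcal B(S)$ need not be distinct, and $x$ is a multiset of at most $n-3j$ signals with nonzero value. The label is 1 if this value is positive and 0 if it is negative. The symbols may come in any order, and the other coordinates are blank. Let $\mathcal D$ be the distribution in Figure 1.

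```
Algorithm Draw_Example.

1. Choose r leaves independently and uniformly.
2. Let S be the set of chosen leaves.
3. Return a uniformly random S-example.
```

**Fig. 1.** The distribution $\mathcal D$

**Fact 3.** *Let $w$ solve the tree and the ladder with $w(v)=1$, and let $w$ be zero on all other symbols. Then $f_w(x)=[\sum_iw(x_i)\ge0]$ lies in $\mathrm{HS}_k(C)$ for $k\ge2n|\operatorname{supp}w|$. If $w$ vanishes on $S$, then $f_w$ is correct on all $S$-examples.*

**Proof.** The indicator $[x_i=a]$ is a difference of two stumps. In an $S$-example each block contributes zero, and the signals contribute $\Theta^{-T}$ times their value. ■

For a dense gadget the blocks span the signals, with coefficients that do not depend on $T$. Put
$$\theta=(K/b)^h,\qquad\Lambda=2\Theta\,6^{sh}.$$

**Fact 4.** *Let the gadget be $K$-dense, and let $I$ contain all but less than a $\theta$ fraction of the leaves. If a linear function $w$ of count vectors satisfies $|w(\beta)|\le\xi$ for all $\beta\in\mathcal B(I)$, then $|w(y)|\le\Lambda\xi$ for every signal $y$.*

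**Proof.** Give the leaves height 0, and give the input of a copy height one more than its outputs. Call such a variable of height $j$ *kept* if fewer than $K^j$ of the leaves below it are missing from $I$. The variable $v$ is kept. We show by induction that $|w|\le6^{sj}\xi$ on kept variables of height $j$.

A kept leaf belongs to $I$ and is itself a block. Now take a copy whose input is kept. Some leaf below it belongs to $I$, so its blocks lie in $\mathcal B(I)$. Fewer than $K$ of its outputs fail to be kept. By density, every solution of the copy that vanishes on the kept outputs has input zero. Thus the unit vector of the input is a linear combination of the blocks and the unit vectors of the kept outputs.

Use a linearly independent subfamily. It has at most $s$ members, each an integer vector of $\ell_1$ norm at most 3. By Cramer's rule the coefficients are at most $3^s$ in absolute value. Since $s3^s\le6^s$, the induction step follows.

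It remains to go down the ladder. Its first two kinds of equations give $|w\langle\lambda,t\rangle-\lambda w\langle1,t\rangle|\le2(\lambda-1)\xi$ for $\lambda>0$, and the bound $2|\lambda|\xi$ for $\lambda<0$. With the other two kinds we get
$$|w\langle1,T\rangle|\le|w(v)|+2\xi,\qquad |w\langle1,t\rangle|\le|w\langle1,t+1\rangle|/\Theta+2\xi.$$
Hence $|w\langle1,t\rangle|\le|w(v)|+4\xi$ for all $t$, and $|w(y)|\le\Theta(6^{sh}+6)\xi\le\Lambda\xi$. ■

### 4.3 The Main Theorem

**Theorem 2.** *Let $n>3r$. There is an integer $c$, depending only on $n$, such that the following holds. If $\mathcal D$ is built from a $K$-dense gadget of size $s$, with height $h$ and $T=csh$, then every member of $H_r$ has error*
$$\Omega\big(\theta^{r+1}/(sh)^n\big)$$
*on $\mathcal D$.*

**Proof.** Fix a hypothesis $[P\ge0]\in H_r$. Call a set $S$ of leaves *clean* if the hypothesis is correct on all $S$-examples. Subsets of clean sets are clean. For $|S|\le r$, let $\phi(S)$ be the probability that adding $r-|S|$ independent uniform leaves to $S$ gives a set that is not clean.

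For $|S|\le r$, the $S$-examples use $O(sh)$ symbols, so there are $O((sh)^n)$ of them. The error is therefore $\Omega(\phi(\emptyset)/(sh)^n)$. Put $\eta=\theta/2^r$. We assume $\phi(\emptyset)\le\eta^{r+1}$ and derive a contradiction.

*Step 1: safe lists.* Call $S$ *safe* if $|S|\le r$ and $\phi(S')\le\eta^{r+1-|S'|}$ for every $S'\subseteq S$. The empty set is safe, and subsets of safe sets are safe. A safe set is clean, because $\phi(S)<1$.

Let $S$ be safe with $|S|<r$. For each $S'\subseteq S$, Markov's inequality shows that the leaves $\ell\notin S$ with $\phi(S'\cup\{\ell\})>\eta^{r-|S'|}$ form at most an $\eta$ fraction of all leaves. There are at most $2^{r-1}$ choices of $S'$. So the set
$$I(S)=\{\ell: S\cup\{\ell\}\text{ is safe}\}$$
misses less than a $\theta$ fraction of the leaves.

Call a list of blocks $\beta_1,\ldots,\beta_j$ *safe* if $j\le r$ and $\beta_i\in\mathcal B(\ell_i)$ for some leaves with $\{\ell_1,\ldots,\ell_j\}$ safe. Any list of at most $r$ blocks drawn from a safe list, with repetitions, is safe.

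*Step 2: growth along the ladder.* Let $p$ be the polynomial obtained from $P$ by Fact 2. If $S$ is safe, then $p\ge0$ on the count vectors of positive $S$-examples and $p<0$ on those of negative ones. For $0\le j\le r$, define
$$A_j(t)=\max|p(\beta_1+\cdots+\beta_i+x)|.$$
The maximum is over safe lists of length $i\le j$ and multisets $x$ of at most $n-3i$ signals of level at most $t$. Here $x$ may be empty or have value zero. Put $A_{-1}=0$. We claim that for $t<T$ and $c_1=2^r(\rho+2)$,
$$A_j(t)\le\tfrac12A_j(t+1)+c_1A_{j-1}(t+1).\tag{2}$$

Lists shorter than $j$ are covered by the last term. So fix a safe list of length $j$ and a multiset $x$ as above. Let $m=n-3j$ and $d=r-j$. Then $m\ge2d+1$.

Write $x$ in $m$ positions, padded with blanks. For $z\in\{-\rho,\ldots,\rho\}^m$, obtain $x(z)$ by overwriting position $i$ with $\langle z_i,t+1\rangle$ whenever $z_i\ne0$. The surviving old signals have total value at most $n\rho\Theta^t<\Theta^{t+1}$ in absolute value. So if $\sigma(z)\ne0$, the value of $x(z)$ has the sign of $\sigma(z)$. Define
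$$Q(z)=\sum_{J\subseteq[j]}(-1)^{j-|J|}\,p\Big(\sum_{i\in J}\beta_i+x(z)\Big).$$
Taking $j$ differences lowers the degree by $j$, so $Q$ has order at most $d$ by Fact 2.

With $\xi=2^rA_{j-1}(t+1)$, the function $Q(z)$ is within $\xi$ of $p(\beta_1+\cdots+\beta_j+x(z))$. Hence $Q$ satisfies the sign condition of Lemma 2, and
$$|p(\beta_1+\cdots+\beta_j+x)|\le|Q(0)|+\xi\le\tfrac12\big(A_j(t+1)+\xi\big)+\rho\xi+\xi.$$
This proves (2).

Let $B(t)=\sum_{j=0}^r(4c_1)^{r-j}A_j(t)$. By (2), $B(t)\le\frac34B(t+1)$. Therefore
$$A_r(0)\le(r+1)(4c_1)^r(3/4)^T A_r(T).\tag{3}$$

*Step 3: expanding signals into blocks.* Write $p(y)=\sum_{d=0}^r\Phi_d(y,\ldots,y)$, where $\Phi_d$ is a symmetric $d$-linear form. Let $F_j$ be the maximum of $|\Phi_d(y_1,\ldots,y_d)|$ over $0\le d\le r$, where at most $j$ arguments are signals and the others form a safe list of blocks.

For a safe list $\beta_1,\ldots,\beta_d$, consider the polynomial $p(\mu_1\beta_1+\cdots+\mu_d\beta_d)$ in $\mu$. It is bounded by $A_r(0)$ at the nonnegative integer points with $\sum\mu_i\le r$. These points determine a polynomial of degree at most $r$, so its coefficients are $O(A_r(0))$. The coefficient of $\mu_1\cdots\mu_d$ is $d!\,\Phi_d(\beta_1,\ldots,\beta_d)$. Thus $F_0=O(A_r(0))$.

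Next take a tuple counted in $F_j$ in which $y_1$ is a signal. Its blocks number fewer than $r$, so they come from a safe set $S$ with $|S|<r$. The linear function $\Phi_d(\cdot,y_2,\ldots,y_d)$ is bounded by $F_{j-1}$ on $\mathcal B(I(S))$. By Step 1 and Fact 4, $F_j\le\Lambda F_{j-1}$.

Finally, each vector in the definition of $A_r(T)$ is a sum of at most $n$ blocks and signals. Expanding by multilinearity gives
$$A_r(T)\le(r+1)n^rF_r=O(\Lambda^rA_r(0)).\tag{4}$$

The constants in (3) and (4) do not depend on $T$, and $\log\Lambda=O(sh)$. For $T=csh$ with $c$ large enough, the two inequalities force $A_r(T)=0$. But the single signal $\langle-1,0\rangle$ gives negative $\emptyset$-examples, so $p$ is negative there. This is a contradiction. ■

## 5 Applications

We apply Theorem 2 to two gadgets. A single equation gives the bound for exact learning. A gadget built from a 3SAT formula gives the bound for PAC learning.

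### 5.1 Exact Learning

**Theorem 3.** *Let $n>3r$. For some $k=O(\log N)$, every algorithm that exactly learns $\mathrm{HS}_k(C)$ from $H_r$ asks $\Omega(N)$ equivalence queries, whatever its running time.*

**Proof.** Use the gadget $v+o_1+o_2=0$ with outputs $o_1,o_2$. It has size 3 and is 1-dense. Take $h=\lfloor\log N\rfloor-2$ and $T=3ch$. For large $N$ all the symbols fit in $[N]$.

For each leaf $\ell$ there is a solution $w$ with $w(v)=1$ that is supported on the ladder and on the path from $v$ to $\ell$. By Fact 3 it gives a target $f_\ell\in\mathrm{HS}_k(C)$ with $k=O(\log N)$. This target is correct on all $S$-examples with $\ell\notin S$.

We now use an adversary in the style of [4]. By Theorem 2, every hypothesis in $H_r$ is wrong on some $S$-example with $|S|\le r$. The teacher returns that point and discards the targets $f_\ell$ with $\ell\in S$. Suppose the learner stops after $q$ queries, where $(q+1)r<2^h$. Treat its output as one more query. Some target survives, agrees with all the answers, and differs from the output. Hence $q\ge2^h/r-1=\Omega(N)$. ■

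After scaling by $\Theta^T$, these targets have integer weights of total size $W=N^{O(1)}$. So $W^{\Omega(1)}$ queries are necessary, and the polynomial dependence on the weights in [13] is optimal up to the exponent.

### 5.2 A Gadget from a Formula

We need a gadget for which it is hard to tell sparse from dense, with a nearly linear gap. Such gaps for sparse vector problems are under active study [10, 22], and we make no claim of priority for this tool. We give a direct proof of the version we need. Isolating a solution by hashing follows Marx [18], and preventing cancellation by unique neighbors follows Sipser and Spielman [21]. The first fact is the standard existence proof for lossless expanders.

**Fact 5.** *Let $0<\eta<1$, $M\ge12K/\eta$ and $E\ge(2/\eta)\log(100|X|)$. Choose uniformly random functions $\kappa_1,\ldots,\kappa_E:X\to\mathbb Z_M$. With probability at least $0.98$, every $B\subseteq X$ with $|B|\le K$ has at most $\eta E|B|$ pairs $(x,e)\in B\times[E]$ such that $\kappa_e(x)=\kappa_e(x')$ for another $x'\in B$.*

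**Proof.** Fix $B$ and reveal the $E|B|$ values one at a time. Each repeats an earlier value of the same function with probability at most $K/M$. Failure requires at least $q=\lceil\eta E|B|/2\rceil$ repetitions. This has probability at most
$$\binom{E|B|}{q}(K/M)^q\le2^{-q}\le(100|X|)^{-|B|}.$$
Sum over all nonempty $B$. ■

In this subsection a *system* is a set of homogeneous linear equations with coefficients $0,\pm1$ and one input variable $v$. The *weight* of a solution is the number of its nonzero variables other than $v$. Let $\varphi$ be a 3SAT formula with $m$ clauses, where $m$ is large. Put
$$g=\lceil m^{1/4}\rceil,\qquad L=g\lceil\log m\rceil^2.$$

**Lemma 3.** *In randomized time $2^{O(m^{3/4}\log^4m)}$ one can build a system with $u_1$ variables besides the input and at most $m^{O(1)}u_1$ equations, such that:*

1. *If $\varphi$ is satisfiable, some solution with input 1 has weight $a_1=2^{O(g\log m)}$.*
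2. *If $\varphi$ is unsatisfiable, then with probability at least $0.98$ every solution with nonzero input has weight more than $2^L$.*

**Proof.** Split the clauses into $g$ groups of at most $\lceil m/g\rceil$. Let $B_i$ be the set of assignments to the variables of group $i$ that satisfy that group. View each $B_i$ as a subset of $X=\{0,1\}^{3\lceil m/g\rceil}$.

Let $D=5gL$. Apply Fact 5 with $K=2^L$, $\eta=1/D$, $M=12D2^L$ and $E=m^{O(1)}$. Let $G=\mathbb Z_M^D$, so $\log|G|=O(gL^2)$. A *seed* is a pair $(t,e)\in[D]\times[E]$. For $\alpha\in X$, let $\pi_{t,e}(\alpha)\in G$ have $\kappa_e(\alpha)$ in coordinate $t$ and zero elsewhere.

Let $\omega=(\omega_1,\ldots,\omega_g)$ range over the tuples of seeds, and let $\omega_{-i}$ omit the $i$th seed. The variables are $Y(\omega,z)$ and $Z_i(\omega_{-i},y,\alpha)$, for $y,z\in G$ and $\alpha\in B_i$. For all $\omega,z,i$ we impose
$$\sum_{z'\in G}Y(\omega,z')=v,\qquad Y(\omega,z)=\sum_{\alpha\in B_i}Z_i\big(\omega_{-i},\,z-\pi_{\omega_i}(\alpha),\,\alpha\big).\tag{5}$$
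We also impose consistency. If a Boolean variable occurs in groups $i$ and $j$, then for all $\omega,z$, the part of the last sum in (5) taken over assignments that set it to true is the same for $i$ and $j$. The stated size bounds hold.

Suppose that $\alpha_1,\ldots,\alpha_g$ are the restrictions of a satisfying assignment. Set to 1 the input and the variables
$$Y\Big(\omega,\sum_j\pi_{\omega_j}(\alpha_j)\Big),\qquad Z_i\Big(\omega_{-i},\sum_{j\ne i}\pi_{\omega_j}(\alpha_j),\alpha_i\Big),$$
and set the others to 0. This is a solution of weight at most $(g+1)(DE)^g$, which proves item 1.

For item 2, assume the conclusion of Fact 5. Let $A\subseteq G\times X$ with $1\le|A|\le2^L$. Call $(y,\alpha)\in A$ *isolated* by the seed $(t,e)$ if no other member of $A$ has the same image $z=y+\pi_{t,e}(\alpha)$. Take $(y,\alpha)$ uniform on $A$, and let $\mathbf H$ denote entropy. The fraction of members that are not isolated is at most
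$$\mathbf H(y,\alpha\mid z)\le\mathbf H(y_t\mid y_{-t})+\mathbf H(\alpha\mid y,\kappa_e(\alpha)).$$
The first term sums over $t$ to at most $\mathbf H(y)\le L$. The second is at most $L$ times the probability that $\alpha$ collides under $\kappa_e$ with another $\alpha'$ having $(y,\alpha')\in A$. By Fact 5, applied for each $y$, its average over $e$ is at most $L/D$. So for a random seed, the expected fraction that is not isolated is at most $2L/D=2/(5g)$.

Now take a solution with $v\ne0$ and weight at most $2^L$. Let $A_i$ be the support of $Z_i(\omega_{-i},\cdot,\cdot)$. It is nonempty by (5), and it does not depend on $\omega_i$. Let $\delta_i$ be the fraction of $A_i$ not isolated by $\omega_i$. By averaging, we can fix $\omega$ with $\sum_i\delta_i<1/2$.

Let $A_0$ be the support of $Y(\omega,\cdot)$. By (5), each $z\in A_0$ has a preimage in each $A_i$, and the isolated members of $A_i$ map into $A_0$. So $|A_0|\ge|A_i|/2$. At most $\delta_i|A_i|/2\le\delta_i|A_0|$ points have more than one preimage in $A_i$.

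Hence some $z\in A_0$ has exactly one preimage $(y_i,\alpha_i)$ in every $A_i$. The corresponding variables all equal $Y(\omega,z)\ne0$. By consistency, $\alpha_1,\ldots,\alpha_g$ agree on shared variables. Thus $\varphi$ is satisfiable. ■

The bound $2^L$ is still far below the number of variables. The next lemma closes this distance.

**Lemma 4.** *In randomized time $2^{O(m^{0.9})}$ one can build a gadget with $u=m^{\omega(1)}$ outputs and size $u^4$, such that:*

1. *If $\varphi$ is satisfiable, it is $u^{o(1)}$-sparse.*
2. *If $\varphi$ is unsatisfiable, it is $u^{1-o(1)}$-dense with probability at least $0.96$.*

**Proof.** Let $R=\lceil m^{3/5}\rceil$, $K=2^{LR}$ and $M=24K$. A *tag* is a pair $(e,z)\in[m]\times\mathbb Z_M$. Take $R$ layers of copies of the system in Lemma 3. The first layer has one copy, with input $v$ and an arbitrary tag. Each later layer has one copy for every tag.

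The variables of a layer, other than the inputs, are indexed by members of $X=[m]\times\mathbb Z_M\times[u_1]$. Since $\log|X|=o(m)$, we may apply Fact 5 with this $K$, $\eta=1/2$ and $E=m$. In each later layer, replace the input of the copy $(e,z)$ by the sum of the variables $x$ of the preceding layer that have $\kappa_e(x)=z$. The number $u$ of variables besides $v$ satisfies
$$K\le u\le24RmKu_1=K^{1+o(1)}.$$

If $\varphi$ is satisfiable, use in each copy the solution of Lemma 3, scaled by the input of that copy. A nonzero variable feeds $m$ copies. So the weight is at most $R(ma_1)^R=2^{O(Rg\log m)}=K^{o(1)}$.

Let $\varphi$ be unsatisfiable and assume that both random choices succeed. Suppose that a solution with $v\ne0$ has weight at most $K$. If a layer has support $B$, then at least $m|B|/2\ge|B|$ copies in the next layer have exactly one nonzero term in their input. That layer therefore has support larger than $2^L|B|$. The first layer has support larger than $2^L$, so the last has support larger than $K$, a contradiction.

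Declare all $u$ variables to be outputs. There are at most $u^2$ equations, each with at most $u+1$ terms. Add variables for the partial sums in each equation, and a negative $\bar x$, with $x+\bar x=0$, for every variable $x$. This gives an equivalent gadget of size $O(u^3)\le u^4$. ■

### 5.3 PAC Learning

**Theorem 4.** *Assume rETH. Let $n>3r$, $0<\gamma<1$ and $q\ge1$ be constants. No algorithm PAC learns $\mathrm{HS}_k(C)$ from $H_r$ in time $\mathrm{poly}(N,k,1/\epsilon)$ with at most $(k/\epsilon)^qN^{1-\gamma}$ examples. In particular, none does so in time $\mathrm{poly}(k,\log N,1/\epsilon)$.*

**Proof.** Fix an integer $h$ with $\gamma h>5q(n+1)+4$. Given $\varphi$, build $\mathcal D$ from the gadget of Lemma 4, with $s=u^4$, height $h$ and $T=csh$. Put
$$N=u^{h+4},\qquad k=u^5,\qquad\epsilon=u^{-5n}.$$
For large $m$ all the symbols fit in $[N]$. The distribution $\mathcal D$ can be written out in time $\mathrm{poly}(N)$.

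If $\varphi$ is unsatisfiable, then with probability at least $0.96$ Theorem 2 applies with $\theta=u^{-o(1)}$. Every member of $H_r$ then has error at least $u^{-4n-o(1)}>2\epsilon$.

If $\varphi$ is satisfiable, the gadget is $a$-sparse with $a=u^{o(1)}$. Use its sparse solution in every copy of the tree, scaled by the input of that copy, and extend it to the ladder. The resulting $w$ is nonzero in at most $ha^h$ copies and on at most $a^h$ leaves. Its support has size $u^{4+o(1)}$. By Fact 3, $f_w\in\mathrm{HS}_k(C)$, and its error on $\mathcal D$ is at most
$$\nu=r(a/u)^h=u^{-h+o(1)}\le\epsilon.$$

Suppose that the learner exists. Run it on examples from $\mathcal D$, stopping it at its time and sample bounds. Accept if it outputs a function that belongs to $H_r$ and has error at most $2\epsilon$ on $\mathcal D$. Both conditions can be checked in time $\mathrm{poly}(N)$. Membership in $H_r$ is a linear program with one constraint for each point of $[N]^n$.

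An unsatisfiable formula is accepted with probability at most $0.04$. For a satisfiable formula we use the fact, also exploited in [16, 11], that a small sample misses rare noise. The learner draws at most $u^{5q(n+1)+(1-\gamma)(h+4)}=o(1/\nu)$ examples. With probability $1-o(1)$ they are all labeled by $f_w$. So with probability at least $2/3-o(1)$ its output lies in $H_r$ and has error at most $\epsilon+\nu\le2\epsilon$.

A constant number of repetitions decides 3SAT with bounded error in time $\mathrm{poly}(N)=2^{O(m^{0.9})}$. This contradicts rETH. ■

We finish with Boolean attributes. A halfspace is *$k$-sparse* if it has at most $k$ nonzero weights. Let $\mathrm{PTF}_r$ be the class of functions $[P\ge0]$ on $\{0,1\}^d$ with $P$ a polynomial of degree at most $r$.

**Corollary 1.** *Fix $r\ge1$ and $0<\gamma<1/2$. The following hold even when every example has exactly $3r+1$ ones.*

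1. *For some $k=O(\log d)$, exact learning of $k$-sparse halfspaces from $\mathrm{PTF}_r$ takes $\Omega(d)$ equivalence queries.*
2. *Under rETH, $k$-sparse halfspaces are not PAC learnable from $\mathrm{PTF}_r$ in time $\mathrm{poly}(d,1/\epsilon)$ with $\mathrm{poly}(k,1/\epsilon)\,d^{1-\gamma}$ examples.*
3. *Under rETH, no randomized polynomial time algorithm distinguishes explicitly given distributions on which some halfspace has error at most $d^{-1+\gamma}$ from those on which every member of $\mathrm{PTF}_r$ has error at least $d^{-\gamma}$.*

**Proof.** Let $n=3r+1$, and encode $x\in[N]^n$ by the $d=nN$ bits $[x_i=a]$. On encoded points a polynomial of degree $r$ has order at most $r$. The proofs of Theorems 3 and 4 use only targets $f_w$, and these become $k$-sparse halfspaces. This gives items 1 and 2.

For item 3, the two error bounds in the proof of Theorem 4 are $u^{-h+o(1)}$ and $u^{-4n-o(1)}$, while $d=nu^{h+4}$. Take $h$ large enough. ■

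Two questions remain open. One is the range $n/3\le r<n/2$. Lemma 1 covers this range, but the proof of Theorem 2 spends three coordinates on each equation. The other is whether unrestricted hypotheses allow $\mathrm{HS}_k(C)$ to be learned in time polynomial in $n$, $k$ and $\log N$ together.
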